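# Wasserstein factor analysis in polynomial time with extra factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of a covariance matrix, in the Wasserstein metric, by a diagonal covariance plus one of rank $r$. The problem is NP-hard, and the methods in use are local. We give a randomized polynomial-time algorithm which comes within a factor $1+\varepsilon$ of the global optimum, up to an additive tolerance $\theta$, for every covariance, singular or not. It uses $O(r^2\varepsilon^{-2}\log^2(2\kappa))$ factors, where $\kappa$ is a $\theta$-regularized condition number that ignores the $r$ largest eigenvalues. This count does not involve the dimension, and no incoherence, eigenvalue gap or statistical model is assumed. A reduction from graph coloring shows that the number of factors must grow with the accuracy.

**Keywords**

Factor analysis, optimal transport, semidefinite programming, approximation algorithms

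## 1 Introduction

Let $\mathbf x$ be a centered Gaussian vector in $\mathbb R^n$ whose covariance $\Sigma\ge0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. A model with $r$ factors explains $\mathbf x$ as a vector confined to an $r$-dimensional subspace, observed through independent noise in each entry. Ning and Georgiou [13] proposed to fit such a model by solving

$$
d_r(\Sigma):=\min\{d(\Sigma,\hat\Sigma+D)\mid \hat\Sigma\ge0,\ \operatorname{rank}(\hat\Sigma)\le r,\ D\ge0\text{ diagonal}\},\tag{1.1}
$$

where $d$ is the Wasserstein distance between centered Gaussian laws. Unlike logarithmic distances, $d$ remains meaningful when there are fewer samples than variables. They solved (1.1) when one of the two summands is absent. For the full problem they gave an alternating descent, with no guarantee of global optimality.

The same criterion underlies matrix decomposition factor analysis in psychometrics [1]. Terada [17] identified the two and proved consistency and asymptotic normality of the global minimizer. On the computational side, Tunçel, Vavasis and Xu [18] showed that deciding whether $d_r(\Sigma)=0$ is NP-hard, although it is polynomial for fixed $r$.

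For other criteria there are branch-and-bound methods [3], exact recovery under incoherence [16], and local convergence results [19]. The closest work is that of Musco, Musco and Woodruff [12], on the squared Frobenius norm. They obtain additive error $\varepsilon\|\Sigma\|_F^2$ with rank $O(r/\varepsilon)$ in polynomial time, and relative error by a fixed-parameter algorithm. We know of no earlier polynomial-time relative-error guarantee for (1.1). Our main result provides one.

**THEOREM 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $\Sigma\ge0$, $1\le r<n$, $0<\varepsilon<1$ and $\theta>0$, it returns $\hat\Sigma\ge0$ and a diagonal $D\ge0$ such that*

$$
\operatorname{rank}(\hat\Sigma)\le C\left(\frac{r\log(2\kappa)}{\varepsilon}\right)^2,\qquad \kappa:=\frac{\lambda_{r+1}+\theta^2}{\lambda_n+\theta^2},
$$

*and, with probability at least $1/2$,*

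$$
d(\Sigma,\hat\Sigma+D)\le(1+\varepsilon)\,d_r(\Sigma)+\theta .
$$

*The algorithm solves $O(n\log(2+\operatorname{tr}(\Sigma)/\theta^2))$ semidefinite programs of size polynomial in $n$, and performs polynomially many eigen-decompositions and arithmetic operations.*

Polynomial time refers to this count, which is uniform in $r$ and $\varepsilon$. Repeating the algorithm and keeping the best output makes the failure probability exponentially small. Our second result explains why the rank bound involves the accuracy.

**THEOREM 2.** *Fix $k\ge3$. From a graph one can construct, in polynomial time, a rational $\Sigma\ge0$ of some size $n$ and a rational $g\ge1$ such that*

*i) $d_3(\Sigma)^2\le g$ if the graph is 3-colorable,*

*ii) $d_k(\Sigma)^2\ge(1+1/n)\,g$ if the graph is not $5^k$-colorable.*

Distinguishing these two kinds of graphs is NP-hard by the recent preprints [7, Corollary 1.7] and [14]. Given that result, no function of $r$ alone can replace the rank bound of Theorem 1 unless NP has randomized polynomial-time algorithms. We do not determine the best dependence on $r$, $\varepsilon$ or $\kappa$, and our constants are far from practical.

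The proof of Theorem 1 faces two obstacles. First, near a diagonal covariance $D$, the metric weighs an error in entry $(i,j)$ by $1/([D]_{ii}+[D]_{jj})$. These weights may span many scales, and they degenerate for singular covariances. Sections 2 and 3 deal with this.

Second, an optimal model may spend factors on a few individual variables, and enumerating the possibilities takes time $n^{\Omega(r)}$. Section 4 gives a convex relaxation in which these unknown variables contribute only a small correction, with one term for each of them. Section 5 removes the correction by averaging solutions that are forced to place it on different variables. Theorem 2 is proved in Section 6.

## 2 Optimal transport

A prime denotes transposition and $e_i$ is the $i$th coordinate vector. We write $|z|$ for the Euclidean norm and $|z|_\Sigma=(z'\Sigma z)^{1/2}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sign $\lesssim$ hides an absolute constant, also in matrix inequalities.

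The metric $d$ has the standard descriptions (see [5, 13])

$$
\begin{aligned}
d(A,B)^2&=\min_C\left\{\operatorname{tr}(A+B-2C)\ \Big|\ \begin{bmatrix}A&C\\C'&B\end{bmatrix}\ge0\right\}\\
&=\min\{\|X-Y\|_F^2\mid XX'=A,\ YY'=B\}.
\end{aligned}\tag{2.2}
$$

In the second line, one factor may be prescribed if it has at least $n$ columns. For arbitrary factors,

$$
d(XX',YY')^2=\|X\|_F^2+\|Y\|_F^2-2\|X'Y\|_* .\tag{2.3}
$$

Placing factors side by side gives

$$
d(A_1+A_2,B_1+B_2)^2\le d(A_1,B_1)^2+d(A_2,B_2)^2 .\tag{2.4}
$$

Since $d^2$ is homogeneous of degree one, it is jointly convex.

**LEMMA 2.1.** *There are $F\in\mathbb R^{n\times r}$, $G\in\mathbb R^{n\times n}$ and $\Delta=\operatorname{diag}(\Delta_i)\ge0$ such that $\Sigma=FF'+GG'$ and $E:=G-\Delta$ satisfies $\|E\|_F\le d_r(\Sigma)$. With $L_\star=FF'$ and $D_\star=\Delta^2$,*

$$
\Sigma-L_\star-D_\star=GE'+E\Delta=GE'+EG'-EE'.\tag{2.5}
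$$

*Proof.* An optimal model has a factor $[F_0\ \ \Delta]$, where $F_0$ has $r$ columns. Let $[F\ \ G]$ be a nearest factor of $\Sigma$ in (2.2). Expanding $GG'-\Delta^2$ gives (2.5). □

Perturbations of $\Sigma>0$ will be measured in the norm on symmetric matrices

$$
\|N\|_\Sigma:=\min\{\|K\|_F\mid N=\Sigma^{1/2}K'+K\Sigma^{1/2}\}.
$$

This is the Riemannian norm associated with $d$ [5]. It bounds $d$ for large perturbations as well.

**LEMMA 2.2.** *Let $\Sigma>0$ and let $N$ be symmetric.*

*i) If $\Sigma-N\ge0$, then $d(\Sigma,\Sigma-N)\le2\|N\|_\Sigma$.*

*ii) If $XX'\le\Sigma$, then $\|XK'+KX'\|_\Sigma\le\|K\|_F$.*

*iii) $\|N\|_\Sigma\le\|\Sigma^{-1/4}N\Sigma^{-1/4}\|_F$.*

*Proof.* i) Write $\Sigma-N=(I+H)\Sigma(I+H)$, where $I+H\ge0$ is the optimal transport map. Then $-N=H\Sigma+\Sigma H+H\Sigma H$ and $H^3\ge-H^2$. If $N=\Sigma^{1/2}K'+K\Sigma^{1/2}$, it follows that

$$
\|H\Sigma^{1/2}\|_F^2\le\operatorname{tr}((2H^2+H^3)\Sigma)=-\operatorname{tr}(HN)\le2\|K\|_F\|H\Sigma^{1/2}\|_F .
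$$

By (2.2), $d(\Sigma,\Sigma-N)\le\|H\Sigma^{1/2}\|_F$.

ii) We have $X=\Sigma^{1/2}O$ with $\|O\|\le1$, so $XK'=\Sigma^{1/2}(KO')'$.

iii) In an eigenbasis of $\Sigma$, take $[K]_{ij}=[N]_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. □

## 3 Factor analysis scale by scale

Until the proof of Theorem 1 we assume that $\Sigma>0$ and that a positive number $\tau\ge d_r(\Sigma)$ is given. The matrices of Lemma 2.1 are used only in the analysis.

Following Guttman's bound on the noise variances [8], set

$$
c_i^2:=1/[(\Sigma+\tau^2I)^{-1}]_{ii}=\min\{z'(\Sigma+\tau^2I)z\mid [z]_i=1\}.
$$

The *level* $\sigma_i$ of the index $i$ is the smallest of the numbers $16\tau,32\tau,64\tau,\dots$ that is at least $c_i$. Indices of equal level form a *class*. An index is *high* if $\sigma_i>16\tau$, and then $c_i>\sigma_i/2$. Put

$$
S:=\operatorname{diag}(\sigma_i),\qquad p:=\sum_{\text{classes }\mathcal C}\min(r,|\mathcal C|),\qquad m:=16p .
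$$

Note that $p\ge r$.

### 3.1 The diagonal summand

**LEMMA 3.1.** *Let $\kappa_\tau=(\lambda_{r+1}+\tau^2)/(\lambda_n+\tau^2)$. Then*

*i) $m\lesssim r\log(2\kappa_\tau)$,*

*ii) $\Delta_i^2\le2\sigma_i^2$ for all $i$,*

*iii) $\Delta_i\ge\sigma_i/5$ for all but at most $2r$ high indices.*

*Proof.* Suppose that $\Sigma+\tau^2I\le\Omega+XX'$, where $\Omega>0$ is diagonal and $X$ has $r$ columns. The inverse of the right side is $\Omega^{-1/2}(I-Q)\Omega^{-1/2}$ with $Q\ge0$ and $\operatorname{tr}(Q)\le r$. Hence $c_i^2\le2[\Omega]_{ii}$ for all but at most $2r$ indices.

For i), take $\Omega=(\lambda_{r+1}+\tau^2)I$. Since also $c_i^2\ge\lambda_n+\tau^2$, all but $2r$ indices lie in at most $2+\log_2\sqrt{2\kappa_\tau}$ classes.

For ii), use $|\Delta z|\le|G'z|+|E'z|\le|z|_\Sigma+\tau|z|$, which gives $\Delta_i^2\le2c_i^2$.

For iii), take $\Omega=2D_\star+3\tau^2I$ and $X=F$. A high index with $c_i^2\le2[\Omega]_{ii}$ satisfies $\sigma_i^2/4\le4\Delta_i^2+6\tau^2$, and $\tau\le\sigma_i/32$. □

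Next we estimate most noise variances to accuracy $O(\tau\sigma_i)$. As in the estimator of Ihara and Kano [11], we use two disjoint groups of auxiliary variables. A saddle-point formulation avoids any conditioning assumption.

Color the indices red or blue by independent fair coins. Let $\mathcal Z_i$ consist of the vectors $z$ with $[z]_i=1$ and $|z|^2\le2$ whose other nonzero entries are at red indices in the class of $i$. Define $\mathcal W_i$ in the same way with blue indices. Compute

$$
\max_{z\in\mathcal Z_i}\ \min_{w\in\mathcal W_i}\ \big(z'\Sigma w-2\tau|z|_\Sigma+2\tau|w|_\Sigma\big).\tag{3.6}
$$

The function is concave in $z$ and convex in $w$, and dualizing the inner minimum gives a second-order cone program. Let $\delta_i$ be the point of $[0,2\sigma_i^2]$ nearest to the value of (3.6), and let $D_0=\operatorname{diag}(\delta_i)$.

Call $i$ *good* if $|\delta_i-\Delta_i^2|\le32\tau\sigma_i$, and *bad* otherwise. By Lemma 3.1 ii), every bad index is high. The algorithm does not know which indices are bad.

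**LEMMA 3.2.** *With probability at least $1/2$, there are at most $m$ bad indices.*

*Proof.* Suppose that some $z\in\mathcal Z_i$ has $F'z=0$. Then $|z|_\Sigma=|G'z|\le3\sigma_i$. For every $w\in\mathcal W_i$ we have $z'(L_\star+D_\star)w=\Delta_i^2$, so (2.5) gives

$$
|z'\Sigma w-\Delta_i^2|\le2\tau(|z|_\Sigma+|w|_\Sigma)+2\tau^2 .
$$

Therefore (3.6) is at least $\Delta_i^2-4\tau|z|_\Sigma-2\tau^2\ge\Delta_i^2-13\tau\sigma_i$. In the same way, (3.6) is at most $\Delta_i^2+13\tau\sigma_i$ if some $w\in\mathcal W_i$ has $F'w=0$. Thus $i$ is good when both vectors exist.

We count the failures by a leverage argument, as in [6]. Fix a class $\mathcal C$ and put $\nu=\min(r,|\mathcal C|)$. Let $Q$ be the orthogonal projection onto the vectors in $\ker F'$ that are supported on the red indices of $\mathcal C$. The sum of $1-[Q]_{ii}$ over these indices is at most $\nu$. If $[Q]_{ii}\ge1/2$, then $z=Qe_i/[Q]_{ii}$ lies in $\mathcal Z_i\cap\ker F'$. So this intersection is empty for at most $2\nu$ red indices of $\mathcal C$.

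The set $\mathcal Z_i$ does not depend on the color of $i$. The expected number of all $i\in\mathcal C$ with an empty intersection is therefore at most $4\nu$. The same holds for $\mathcal W_i$. The expected number of bad indices is thus at most $8p$, and Markov's inequality applies. □

From now on we condition on this event. The remaining steps are deterministic.

### 3.2 The low-rank summand

For a level $\sigma$, define the norm $\langle v\rangle_\sigma:=|(\Sigma+\sigma^2I)^{-1/2}v|$. It satisfies

$$
\langle v\rangle_\sigma\le|v|/\sigma,\qquad \langle Ga\rangle_\sigma\le|a|,\qquad |z'v|\le(|z|_\Sigma+\sigma|z|)\langle v\rangle_\sigma .\tag{3.7}
$$

For each class $\mathcal C$, of level $\sigma$, restrict the map $z\mapsto(\Sigma+\sigma^2I)^{-1/2}(\Sigma-D_0)z$ to vectors supported in $\mathcal C$. Let $U_{\mathcal C}$ be the span of its right singular vectors with singular value above $35\tau$, and let $U=\bigoplus U_{\mathcal C}$. A vector supported in $\mathcal C$ and orthogonal to $U_{\mathcal C}$ is a *test vector* of level $\sigma$.

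**LEMMA 3.3.** *We have $\dim U\le2m$. Every test vector $z$ of level $\sigma$ satisfies*

$$
|z|_\Sigma\lesssim\sigma|z|,\quad \langle(L_\star+D_\star-D_0)z\rangle_\sigma\lesssim\tau|z|,\quad |z'(L_\star+D_\star-D_0)z|\lesssim\tau\sigma|z|^2 .\tag{3.8}
$$

*Proof.* For $z$ supported in $\mathcal C$, (2.5), (3.7) and Lemma 3.1 ii) give

$$
\langle(\Sigma-L_\star-D_\star)z\rangle_\sigma\le3\tau|z|.\tag{3.9}
$$

If, in addition, $F'z=0$ and $z$ vanishes at the bad indices, then $\langle(\Sigma-D_0)z\rangle_\sigma\le35\tau|z|$. By the min-max principle, $\dim U_{\mathcal C}$ is at most $\min(r,|\mathcal C|)$ plus the number of bad indices in $\mathcal C$. Hence $\dim U\le p+m$.

A test vector has $\langle(\Sigma-D_0)z\rangle_\sigma\le35\tau|z|$. With (3.9), this proves the second bound in (3.8). It also gives $\langle\Sigma z\rangle_\sigma\le(35\tau+2\sigma)|z|$. The first bound follows because $\lambda^2/(\lambda+\sigma^2)\ge\lambda-\sigma^2$ implies $\langle\Sigma z\rangle_\sigma^2\ge|z|_\Sigma^2-\sigma^2|z|^2$. The third bound follows from the first two and (3.7). □

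We now set aside a limited number of indices. We use volumetric spanners, introduced in [10], in the form of [4, Theorem 3.6]: *from a finite family of vectors in $\mathbb R^u$ one can select, in polynomial time, at most $3u$ members such that every member is a linear combination of the selected ones with a coefficient vector of Euclidean norm at most one.* Extracting many disjoint spanners protects against the unknown bad indices, in the manner of the peeling technique of [2].

**LEMMA 3.4.** *One can compute a set $\mathcal I_0$ with $|\mathcal I_0|\lesssim m^2/\varepsilon^2$, and a vector $y_i$ for each high $i\notin\mathcal I_0$, with the following properties.*

*i) The matrix $Y$ with columns $y_i$ has $\|Y\|\le2$, and*

$$
\sum_i\sigma_i^2y_iy_i'\le100\,\Sigma,\qquad \sigma_i|y_i-e_i|\le\frac{\varepsilon\tau}{\sqrt m},\qquad \sum_{i\notin\mathcal I_0}\sigma_i^2e_ie_i'\lesssim\Sigma+\tau^2I .\tag{3.10}
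$$

*ii) For the bad indices $i\notin\mathcal I_0$ there exist test vectors $z_i$ with pairwise disjoint supports such that $[z_i]_i=1$, $|z_i|^2\le2$, and $z_i$ vanishes at every other bad index.*

The vector $y_i$ will stand in for $e_i$. Unlike $e_i$, it is controlled by $\Sigma$ itself, however close $\Sigma$ is to being singular.

*Proof.* i) Maximize $\sum t_i$ over $X\in\mathbb R^{n\times n}$ and $t\in[0,1]^n$ supported on the high indices, subject to

$$
XX'\le\Sigma,\qquad \|X-\operatorname{diag}(t_i\sigma_i/5)\|_F\le\tau .
$$

This is a semidefinite program. To obtain a feasible point, multiply the $i$th column of $G$ by $\sigma_i/(5\Delta_i)$ if $i$ is high and $\Delta_i\ge\sigma_i/5$, and by zero otherwise. By Lemma 3.1 iii), this point has $t_i=1$ for all but $2r$ high indices. At the optimum, therefore, at most $4r$ high indices have $t_i<1/2$. Put these in $\mathcal I_0$.

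For the other high indices let $y_i=5Xe_i/(t_i\sigma_i)$. Then

$$
\sum_i\sigma_i^2y_iy_i'\le100\,\Sigma,\qquad\sum_i\sigma_i^2|y_i-e_i|^2\le100\,\tau^2 .
$$

Add to $\mathcal I_0$ the at most $100m/\varepsilon^2$ indices that violate the middle bound of (3.10). Since high indices have $\sigma_i\ge32\tau$, we get $\|Y\|\le2$. For every $z$, the two displayed bounds give

$$
\Big(\sum_{\text{high }i\notin\mathcal I_0}\sigma_i^2[z]_i^2\Big)^{1/2}\le10|z|_\Sigma+10\tau|z| .
$$

The other indices have $\sigma_i=16\tau$, so the last bound of (3.10) follows. All of this persists when $\mathcal I_0$ is enlarged.

ii) In each class $\mathcal C$, consider the rows, indexed by $\mathcal C$, of a basis matrix of $U_{\mathcal C}$. Select a spanner and remove its rows. Do this $2m$ times, or until the class is exhausted. Add all selected indices to $\mathcal I_0$. Their number is at most $6m\dim U\le12m^2$.

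If $i\notin\mathcal I_0$, its row is a combination of the rows of each of the $2m$ spanners of its class. Each spanner therefore yields a test vector with $i$th entry one, squared norm at most two, and all other nonzero entries in that spanner. At least $m$ of these spanners contain no bad index. Assign a different one to each bad $i\notin\mathcal I_0$. □

## 4 A convex reformulation

For $\mathcal I\supseteq\mathcal I_0$, let $W_{\mathcal I}$ be the orthogonal projection onto the vectors that are orthogonal to $U$ and vanish on $\mathcal I$. It is block diagonal with respect to the classes, so it commutes with $S$. It decreases as $\mathcal I$ grows.

The variables of our program are a matrix $L\ge0$, a diagonal $D\ge0$, and one vector $v_i$ for each high $i\notin\mathcal I$. For all other indices we set $v_i=0$. Write

$$
N=\sum_i(v_iy_i'+y_iv_i'),\qquad a_i=\langle v_i\rangle_{\sigma_i},
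$$

and consider

$$
\begin{aligned}
\min\big\{d(\Sigma-L-N,\,D)^2\ \big|\ &\Sigma-L-N\ge0,\quad \max_ia_i\le C_0\tau,\quad \textstyle\sum_ia_i\le C_0m\tau,\\
&\operatorname{tr}(\Sigma^{-1}L)\le C_0m,\quad \operatorname{tr}(S^{-1}W_{\mathcal I}L)\le C_0m\tau\big\}.
\end{aligned}\tag{4.11}
$$

By (2.2), this is a semidefinite program, and it is always feasible. The two trace constraints replace the rank constraint. The correction $N$ satisfies

$$
\|N\|_\Sigma\le12\Big(\sum_ia_i^2\Big)^{1/2}.\tag{4.12}
$$

To see this, write $v_i=\Sigma^{1/2}\alpha_i+\sigma_i\beta_i$ with $|\alpha_i|^2+|\beta_i|^2=a_i^2$. Apply Lemma 2.2 ii) to the two resulting parts of $N$, using $\|Y\|\le2$ for the first and the first bound of (3.10) for the second.

**PROPOSITION 1.** *There is an absolute constant $C_0$ such that, for every $\mathcal I\supseteq\mathcal I_0$, the value of (4.11) is at most $d_r(\Sigma)^2+2\varepsilon^2\tau^2$.*

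The freedom in $\mathcal I$ is essential. Adding an index to $\mathcal I$ forbids a correction there, but it also exempts that index from the last trace constraint.

*Proof.* Let $\mathcal J$ be the set of bad indices outside $\mathcal I$, and take the vectors $z_i$ of Lemma 3.4. All sums below run over $\mathcal J$. Put

$$
b_i=\max(\delta_i-\Delta_i^2,0)\le2\sigma_i^2,\qquad \tilde F=F-\sum_iy_iz_i'F .
$$

Our candidate is

$$
L=\tilde F\tilde F',\qquad D=D_\star+\sum_ib_ie_ie_i',\qquad N=L_\star-L-\sum_ib_iy_iy_i' .
$$

*The objective.* We have $\Sigma-L-N=GG'+\sum b_iy_iy_i'\ge0$. By (2.2), (2.4) and (3.10),

$$
d(\Sigma-L-N,D)^2\le\|E\|_F^2+\sum_ib_i|y_i-e_i|^2\le d_r(\Sigma)^2+2\varepsilon^2\tau^2 .
$$

*The correction.* The vector $z_i-e_i$ is supported on good indices. Since $z_i'L_\star z_i\ge0$, the third bound of (3.8) shows that the negative part of $\delta_i-\Delta_i^2$ is $O(\tau\sigma_i)$. The second bound then gives

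$$
\langle\rho_i\rangle_{\sigma_i}\lesssim\tau,\qquad\text{where }\rho_i:=L_\star z_i-b_ie_i .\tag{4.13}
$$

Let $\Theta_{ji}=z_j'\rho_i$. This array is symmetric, because $[z_j]_i=0$ for $j\ne i$. Expanding $L$ yields

$$
N=\sum_i\big((L_\star z_i-b_iy_i)y_i'+y_i(L_\star z_i-b_iy_i)'\big)-\sum_{i,j}\Theta_{ji}\,y_jy_i' .
$$

We charge each term of the double sum to the index of higher level. Let $\omega_{ji}$ equal $1$, $\frac12$ or $0$ according as $\sigma_j<\sigma_i$, $\sigma_j=\sigma_i$ or $\sigma_j>\sigma_i$. Then $N$ has the required form with

$$
v_i=\rho_i-b_i(y_i-e_i)-\sum_j\omega_{ji}\Theta_{ji}\,y_j,\qquad i\in\mathcal J .
$$

By (4.13) and (3.10), the first two terms are $O(\tau)$ in the norm $\langle\cdot\rangle_{\sigma_i}$.

For the third term, consider $z=\sum_{\sigma_j\le\sigma_i}\xi_jz_j$ with $|\xi|=1$. The supports are disjoint, so $|z|\le\sqrt2$. Moreover, $z$ is a sum of test vectors of levels $\sigma_i,\sigma_i/2,\dots$, each of length at most $\sqrt2$. Summing the first bound of (3.8) geometrically gives $|z|_\Sigma\lesssim\sigma_i$. Hence $|z'\rho_i|\lesssim\sigma_i\tau$ by (3.7). Maximizing over $\xi$,

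$$
\Big(\sum_{\sigma_j\le\sigma_i}\Theta_{ji}^2\Big)^{1/2}\lesssim\sigma_i\tau .
$$

Since $\|Y\|\le2$, the third term is also $O(\tau)$ in the norm $\langle\cdot\rangle_{\sigma_i}$. Thus $a_i\lesssim\tau$ for every $i$, and $\sum a_i\lesssim m\tau$.

*The first trace.* We have $|F'z_i|\le|z_i|_\Sigma\lesssim\sigma_i$. From $FF'\le\Sigma$ and (3.10),

$$
\|\Sigma^{-1/2}\tilde F\|_F\le\sqrt r+10\Big(\sum_i|F'z_i|^2/\sigma_i^2\Big)^{1/2}\lesssim\sqrt m .
$$

*The second trace.* Write $\tilde F=F_1-F_2$, where

$$
F_1=F-\sum_ie_iz_i'F,\qquad F_2=\sum_i(y_i-e_i)z_i'F .
$$

By (3.10), $\|F_2\|_F\lesssim\sqrt m\,\tau$. Since $S\ge16\tau I$, this gives $\|S^{-1/2}W_{\mathcal I}F_2\|_F^2\lesssim m\tau$.

Now let $z$ be a unit vector in the range of $W_{\mathcal I}$, supported in a class $\mathcal C$ of level $\sigma$. Then $F_1'z=F'u$, where $u=z-\sum_i[z]_iz_i$ is a test vector of level $\sigma$ with $|u|\le3$. It vanishes on $\mathcal J$ by construction. It also vanishes at the bad indices in $\mathcal I$, because $z$ and all the $z_i$ do. Therefore

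$$
|F_1'z|^2=u'(L_\star+D_\star-D_0)u+u'(D_0-D_\star)u\lesssim\tau\sigma .
$$

The block of rows of $W_{\mathcal I}F_1$ indexed by $\mathcal C$ thus has squared operator norm $O(\tau\sigma)$, and its rank is at most $\min(r,|\mathcal C|)$. Summing over the classes gives $\|S^{-1/2}W_{\mathcal I}F_1\|_F^2\lesssim p\tau$. Hence $\operatorname{tr}(S^{-1}W_{\mathcal I}L)\lesssim m\tau$.

None of these estimates involves $C_0$, so a large enough absolute constant makes the candidate feasible. □

## 5 Averaging and truncation

A single solution of (4.11) may have a correction that is too large. We therefore solve the program repeatedly and forbid indices once they have been used enough. Let $T=\lceil m/\varepsilon^2\rceil$ and $k=\lceil C_1m^2/\varepsilon^2\rceil$, where $C_1\ge1$ is an absolute constant fixed below. If $k\ge n$, we return $\hat\Sigma=\Sigma$ and $D=0$. Otherwise $T<n$, and we proceed as follows.

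i) For $t=1,\dots,T$, solve (4.11) with $\mathcal I=\mathcal I_{t-1}$. Denote the solution by $L^{(t)},D^{(t)},v_i^{(t)}$, and put
$$
\mathcal I_t=\mathcal I_0\cup\{i\mid a_i^{(1)}+\dots+a_i^{(t)}>C_0\tau\}.
$$

ii) Form the averages $\bar L,\bar D,\bar v_i,\bar N$ of the $T$ solutions.

iii) Truncate the eigen-decomposition of $\Sigma^{-1/4}\bar L\Sigma^{-1/4}$ to its $k$ largest eigenvalues, and call the result $B$. Return $\hat\Sigma=\Sigma^{1/4}B\Sigma^{1/4}$ and $D=\bar D$.

**PROPOSITION 2.** *For a suitable absolute constant $C_1$, the output satisfies*

$$
d(\Sigma,\hat\Sigma+D)\le d_r(\Sigma)+O(\varepsilon\tau).
$$

*Proof.* By Proposition 1 and convexity,

$$
d(\Sigma-\bar L-\bar N,\bar D)\le d_r(\Sigma)+\sqrt2\,\varepsilon\tau .\tag{5.14}
$$

Once the running sum of the $a_i^{(t)}$ exceeds $C_0\tau$, all later terms are zero. Hence $\sum_ta_i^{(t)}\le2C_0\tau$. It follows that $\langle\bar v_i\rangle_{\sigma_i}\le2C_0\tau/T$, while $\sum_i\langle\bar v_i\rangle_{\sigma_i}\le C_0m\tau$. By (4.12),

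$$
\|\bar N\|_\Sigma\lesssim\tau\sqrt{m/T}\le\varepsilon\tau .\tag{5.15}
$$

The sum of all $a_i^{(t)}$ is at most $C_0m\tau T$, so $|\mathcal I_T|\le|\mathcal I_0|+mT\lesssim m^2/\varepsilon^2$.

Next we show that $\bar L$ is close to a matrix of low rank. Let $W=W_{\mathcal I_T}$. Since $W\le W_{\mathcal I_t}$ for every $t$, we have $\operatorname{tr}(S^{-1}W\bar L)\le C_0m\tau$. Let $Q$ be the orthogonal projection onto the kernel of $(I-W)\bar L^{1/2}$, and put $P=\bar L^{1/2}Q\bar L^{1/2}$. Then

$$
0\le P\le\bar L,\qquad WP=P,\qquad\operatorname{rank}(\bar L-P)\le|\mathcal I_T|+2m .
$$

In particular, $\operatorname{tr}(S^{-1}P)\le C_0m\tau$ and $\operatorname{tr}(\Sigma^{-1}P)\le C_0m$.

Let $S_0=\sum_{i\notin\mathcal I_0}\sigma_ie_ie_i'$. The last bound of (3.10) and operator monotonicity of the square root give $S_0\lesssim(\Sigma+\tau^2I)^{1/2}$. Equivalently, $\|S_0^{1/2}(\Sigma+\tau^2I)^{-1/2}S_0^{1/2}\|\lesssim1$. The rows of $P$ indexed by $\mathcal I_0$ vanish, so $P=S_0^{1/2}(S^{-1/2}PS^{-1/2})S_0^{1/2}$, and hence

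$$
\operatorname{tr}((\Sigma+\tau^2I)^{-1/2}P)\lesssim\operatorname{tr}(S^{-1}P)\lesssim m\tau .
$$

Treating the eigenvalues above and below $\tau^2$ separately shows that

$$
\Sigma^{-1/2}\le\sqrt2\,(\Sigma+\tau^2I)^{-1/2}+\tau\Sigma^{-1}.
$$

Therefore $\operatorname{tr}(\Sigma^{-1/4}P\Sigma^{-1/4})\lesssim m\tau$.

Removing the $q$ largest eigenvalues from a nonnegative definite matrix of trace $\mu$ leaves Frobenius norm at most $\mu/\sqrt q$. Take $q=\lceil m^2/\varepsilon^2\rceil$, and choose $C_1$ so that $k\ge|\mathcal I_T|+2m+q$. Then $\Sigma^{-1/4}\bar L\Sigma^{-1/4}$ is within $O(\varepsilon\tau)$, in Frobenius norm, of a matrix of rank at most $k$. The truncation $B$ is at least as close. By Lemma 2.2 iii),

$$
\|\bar L-\hat\Sigma\|_\Sigma\lesssim\varepsilon\tau .\tag{5.16}
$$

Finally, put $\Sigma_1=(\Sigma-\bar L-\bar N)+\hat\Sigma\ge0$. Lemma 2.2 i), (5.15) and (5.16) give $d(\Sigma,\Sigma_1)\lesssim\varepsilon\tau$. By (2.4), $d(\Sigma_1,\hat\Sigma+\bar D)$ is at most the left side of (5.14). The triangle inequality completes the proof. □

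*Proof of Theorem 1.* Let $\Sigma_\theta=\Sigma+\theta^2I/(4n)>0$. By (2.4), $d(\Sigma,\Sigma_\theta)\le\theta/2$ and $d_r(\Sigma_\theta)\le d_r(\Sigma)$.

Run the construction of Sections 3–5 on $\Sigma_\theta$ for $\tau=\theta,2\theta,4\theta,\dots$, up to the first value exceeding $\sqrt{\operatorname{tr}(\Sigma_\theta)}$. Replace $\varepsilon$ by a small constant multiple of itself, so that the error term in Proposition 2 is at most $\varepsilon\tau/2$. Return the output nearest to $\Sigma_\theta$.

Each run is well defined whether or not $\tau\ge d_r(\Sigma_\theta)$, and it solves at most $2n$ programs. Lemma 3.1 i) does not use that inequality either. Since $\kappa_\tau\le\kappa$ for $\Sigma_\theta$ and $\tau\ge\theta$, every output satisfies the rank bound.

One of the runs has $d_r(\Sigma_\theta)\le\tau\le\max(\theta,2d_r(\Sigma_\theta))$. With probability at least $1/2$, its output is within $(1+\varepsilon)d_r(\Sigma)+\theta/2$ of $\Sigma_\theta$. Adding $d(\Sigma,\Sigma_\theta)$ gives the claim. □

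**Example 1:** Suppose that $\|\Sigma-FF'-D\|\le\alpha/2$, where $F$ is an arbitrary $n\times r$ matrix and $\alpha I\le D\le\beta I$ with $\alpha>0$. Then $\kappa\le3\beta/\alpha$ for every $\theta$. The tolerance can be made exponentially small while the number of factors stays $O(r^2\varepsilon^{-2}\log^2(2\beta/\alpha))$, however strong, weak or concentrated the loadings are.

**Example 2:** Let $\Sigma$ be a sample correlation matrix formed from any number of observations. It may be singular, but $\lambda_{r+1}\le n$. For a tolerance $\theta=n^{-c}$ with $c$ fixed, $O(r^2\varepsilon^{-2}\log^2n)$ factors suffice.

## 6 Hardness with a fixed number of factors

Ning and Georgiou characterize the best diagonal approximation by a factorization $\Sigma=\Lambda D\Lambda$, where $\Lambda$ is a correlation matrix [13, Proposition 1]. We use a factorization of this shape, with a singular $\Lambda$, to embed a matrix completion problem in (1.1). The passage from coloring to completion goes back to [15, 9].

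*Proof of Theorem 2.* Let the vertices be $1,\dots,a$. Adding isolated vertices, we may assume that $a\ge k$. Put $b=a+1$, index $\mathbb R^b$ by $0,\dots,a$, and let

$$
A=bI+\sum_{i=1}^a(e_0e_i'+e_ie_0'),\qquad\text{so that }0<A\le2bI .
$$

Let $\Phi$ be the $b\times h$ matrix whose columns are $e_0,\dots,e_a$, followed by $e_i-e_j$ for all non-adjacent vertices $i<j$. Then $\|\Phi\|^2\le b$. Let $K$ be the orthogonal projection onto $\ker\Phi$, and let $M_0=A\oplus0$, of size $h$. Thus $\Phi M_0\Phi'=A$.

Set $R=10^6b^8$, $q=R^4$ and $n=h+hq$. Let $\mathbf 1\in\mathbb R^q$ be the vector of ones and $\Pi=I-\mathbf 1\mathbf 1'/q$. Let $\Gamma$ be diagonal with $[\Gamma]_{ll}=(1-R^{-6}[K]_{ll})/(1-1/q)$, so that $I\le\Gamma\le(1+2R^{-4})I$. Define

$$
\Psi=\begin{bmatrix}I&R^{-3}K\otimes\mathbf 1'\\0&\Gamma^{1/2}\otimes\Pi\end{bmatrix},\qquad\Lambda=\Psi'\Psi,\qquad M=M_0\oplus R^3I,\qquad\Sigma=\Lambda M\Lambda .
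$$

The matrix $\Lambda$ is rational, has unit diagonal, and has the identity as its upper left block. Since $\Pi\mathbf 1=0$,

$$
\Psi\Psi'=(I+R^{-2}K)\oplus(\Gamma\otimes\Pi),\qquad\Psi M\Psi'=(M_0+RK)\oplus R^3(\Gamma\otimes\Pi).\tag{6.17}
$$

For $\tilde M\ge0$, put $t=d(\Psi M\Psi',\Psi\tilde M\Psi')$. In (2.3), both $t^2$ and $d(\Sigma,\tilde M)^2$ have the cross term $\|M^{1/2}\Lambda\tilde M^{1/2}\|_*$. Hence

$$
d(\Sigma,\tilde M)^2=g_0-\operatorname{tr}((\Lambda-I)\tilde M)+t^2,\qquad g_0:=\operatorname{tr}((\Lambda^2-\Lambda)M).\tag{6.18}
$$

By (6.17),

$$
g_0=R^{-2}\operatorname{tr}(K(M_0+RK))+R^3\sum_l[\Gamma]_{ll}(1-R^{-2}[K]_{ll}),
$$

so $1\le g_0\le3hR^3$. We take $g=g_0+16b^4/R$. Then $g/n\le4/R$.

i) Given a 3-coloring, let $V\in\mathbb R^{b\times3}$ have row $0$ equal to $(1,1,1)$, and row $i$ equal to the indicator of the color of $i$. Then $A-VV'$ is the sum of $(e_i-e_j)(e_i-e_j)'$ over pairs of equal color, plus a nonnegative diagonal matrix. So there is a diagonal $D_1\ge0$ such that $M_1=(VV'\oplus0)+D_1$ satisfies $\Phi M_1\Phi'=A$. Moreover, $\operatorname{tr}(M_1)\le\operatorname{tr}(A)=b^2$.

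The model $\tilde M=M_1\oplus R^3I$ has three factors, and $\operatorname{tr}((\Lambda-I)\tilde M)=0$. Let $N=M_0-M_1$. Since $\Phi N\Phi'=0$, we have $(I-K)N(I-K)=0$. Thus $N=KX'+XK$ with $X=(I-K/2)N$ and $\|X\|_F\le2b^2$.

The matrix $M_0+RK$ is positive definite, because a vector in the range of $\Phi'$ whose first $b$ entries vanish is zero. By (2.4) and Lemma 2.2 i), ii),

$$
t\le d(M_0+RK,M_1+RK)\le4b^2/\sqrt R .
$$

Now (6.18) gives $d_3(\Sigma)^2\le g$.

ii) Let $\tilde M=FF'+D$ be any model with $k$ factors, and let $F_1,F_2$ be the two row blocks of $\Psi F$. By (2.2) and (6.17), $\|F_1\|\le\sqrt{2R}+t$ and $\|F_2\|\le\sqrt{2R^3}+t$. Since $\Lambda$ has unit diagonal and $\Lambda-I\le\Lambda^2-\Lambda$,

$$
\begin{aligned}
\operatorname{tr}((\Lambda-I)\tilde M)&\le\operatorname{tr}\big((\Psi F)'(\Psi\Psi'-I)\Psi F\big)\\
&\le R^{-2}\|F_1\|_F^2+2R^{-4}\|F_2\|_F^2\le12b/R+t^2/2 .
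\end{aligned}\tag{6.19}
$$

We claim that $t\le1/(40b^2)$ forces the graph to be $5^k$-colorable. Since $\Phi K=0$, we have $[\Phi\ \ 0]\Psi=[\Phi\ \ 0]$. Hence $\tilde A=[\Phi\ \ 0]\tilde M[\Phi\ \ 0]'$ satisfies $d(A,\tilde A)\le\sqrt b\,t$, and so

$$
\|A-\tilde A\|\le\sqrt b\,t\,(2\sqrt{2b}+\sqrt b\,t)\le\frac1{12b}.
$$

The contribution of $D$ to $\tilde A$ is nonnegative definite, and it vanishes at the entries $(0,i)$, $i\ge1$, and at the edges. The rows $w_0,\dots,w_a\in\mathbb R^k$ of $[\Phi\ \ 0]F$ therefore satisfy

$$
|w_0|^2\le b+\tfrac1{12},\qquad w_0'w_i\ge\tfrac{11}{12}\ \ (i\ge1),\qquad|w_i'w_j|\le\tfrac1{12b}\ \text{ on edges}.
$$

The first two bounds give $|w_i|^2\ge1/(2b)$. The unit vectors $w_i/|w_i|$ of adjacent vertices are then more than one apart. The unit sphere of $\mathbb R^k$ has a $\frac12$-net with at most $5^k$ points, and assigning each vertex a nearest net point is a proper coloring. This proves the claim.

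If the graph is not $5^k$-colorable, (6.18) and (6.19) now give

$$
d_k(\Sigma)^2\ge g_0+\frac1{3200\,b^4}-\frac{12b}R\ge g+\frac4R\ge\Big(1+\frac1n\Big)g .\qquad\square
$$
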